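# Sharp Approximation Thresholds for Regret-Robust Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust regret optimization (DRRO) has been proposed as a remedy for reward misspecification in reinforcement learning from human feedback (RLHF). It is tractable when the reward error can vary freely from prompt to prompt. We determine how much regret robustness can be computed when prompts share their error through a common reward parameter.

For Wasserstein ambiguity with any $\ell_p$ transport cost, $p>1$, the optimal polynomial-time approximation ratio is exactly two unless $\mathrm{NP}=\mathrm{RP}$. Ordinary RLHF, which ignores the ambiguity, already attains it. If plausible rewards must also respect $N$ trusted comparisons, no constant ratio is possible under the same assumption. We give an $O(\sqrt N)$-approximation built from ordinary RLHF runs and prove that no method using polynomially many runs improves this order. Every promptwise method loses a factor $\Omega(N)$. Finally, we identify one geometric quantity that governs the tradeoff between runs and regret for every convex ambiguity set.

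## 1 Introduction

A language model is usually aligned in two steps. A reward model is fit to human comparisons, and a policy is then trained against it (Christiano et al., 2017; Ouyang et al., 2022). The second step inherits the errors of the first. Past some point, the proxy reward keeps rising while true quality falls (Gao et al., 2023).

One response is to train against a set of plausible rewards. Distributionally robust optimization (DRO) maximizes the worst-case value over this set. Wang, Liu and Blanchet (2026) argue for minimizing the worst-case regret instead. Minimax regret is NP-hard in general, and their central finding is that RLHF can escape this difficulty. Their problem splits over prompts, and each prompt is solved by a convex program or a water-filling rule.

This splitting assumes that the error at one prompt places no restriction on the error at another. A learned reward model ties its errors together. If it overvalues length, it does so on many prompts at once. We ask how much regret robustness can be computed in that situation.

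Classical hardness results do not answer the question. They concern exact solutions, integer decisions, or the numerical value of the regret, whereas training needs only a good randomized policy. The distinction matters. In our model the optimal regret cannot be estimated within any constant factor, yet a policy within a factor of two is easy to find: train on the proxy.

Our first result is that no efficient algorithm has a better guarantee. We construct instances in which a hedge halves the regret, but finding any fixed fraction of that hedge solves satisfiability.

Our second result shows where regret optimization does improve on ordinary training. Trusted comparisons make the ambiguity set asymmetric, and then no single reward represents it well. A small ensemble of rewards, combined through regret, gives a quadratically better guarantee than any promptwise rule.

**Contributions.** There are four.

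1. **Sharp threshold.** For $\ell_p$ balls, DRRO is a linear program when $p=1$. For every $p>1$, its approximation threshold is two (Theorem 3.2). With comparisons, no constant is achievable (Theorem 3.3).
2. **Algorithm.** For any norm ball cut by $N$ comparisons, $O(N\log N)$ ordinary RLHF runs give ratio $O(\sqrt N)$, independently of the dimension (Theorem 4.3).
3. **Optimality.** For every convex ambiguity set $U$, a quantity $\rho_m(U)$ bounds from below the ratio of deterministic methods with $m$ runs. Ratio $3\rho_m(U)$ is achievable with $O(m\log m)$ runs (Theorem 5.1). A randomized version of the lower bound shows that $\sqrt N$ is tight.
4. **Comparison.** DRO has unbounded ratio, and the best promptwise rule has ratio $\Theta(N)$ (Proposition 6.1).

Section 2 sets up the model, and Sections 3–6 present these results in order. The literature review and the longer proofs are in the appendix.

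## 2 RLHF with Shared Reward Error

Let $\mathcal D$ be the prompt distribution, $\hat r$ the proxy reward, and $\phi(x,y)\in\mathbb R^d$ a feature vector for response $y$ to prompt $x$. A plausible reward has the form
$$r_\theta(x,y)=\hat r(x,y)+\langle\theta,\phi(x,y)\rangle,\qquad\theta\in U,$$
where $U$ is compact and convex. A policy may use any distribution over responses at each prompt. Its value and regret are
$$J_\pi(\theta)=\mathbb E_{x\sim\mathcal D,\,y\sim\pi(\cdot\mid x)}[r_\theta(x,y)],\qquad g_\pi(\theta)=\max_\beta J_\beta(\theta)-J_\pi(\theta).$$
The DRRO problem is
$$\mathrm{OPT}=\min_\pi\Psi(\pi),\qquad\Psi(\pi)=\max_{\theta\in U}g_\pi(\theta).$$
A policy has *ratio* $C$ if $\Psi(\pi)\le C\cdot\mathrm{OPT}$.

This is the ex-ante Wasserstein problem with the transport cost placed on $\theta$. Values depend on a law of $\theta$ only through its mean. The means of laws within Wasserstein distance $\delta$ of the point mass at zero form the norm ball of radius $\delta$ (Wang et al., 2026, Proposition 2.1 and Corollary 2.2). The promptwise model is the special case in which $\phi$ is one-hot and $U$ is a product of balls.

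We also allow the modeler to insist on $N$ trusted comparisons $r_\theta(x,y)\ge r_\theta(x,y')$ that the proxy itself satisfies. This gives
$$U=\{\theta\in B:\ a_j(\theta)\ge0,\ j=1,\dots,N\},\tag{2.1}$$
where $B$ is a norm ball centered at zero and each $a_j$ is affine with $a_j(0)\ge0$. After a translation, every polytope defined by $N$ inequalities has this form.

We use two models of access.

- An *explicit instance* lists the prompts, their probabilities, the responses, the proxy rewards and the features.
- A *run* of ordinary RLHF takes a reward $\lambda\hat r+\langle\theta,\phi\rangle$, for any $\lambda\in\mathbb R$ and $\theta\in\mathbb R^d$. It returns an optimal policy $\pi$ together with the affine function $J_\pi$.

**Definition 2.1 (Ensemble asymmetry).** An *ensemble* is a nonempty finite set $S\subset U$. Let $\rho(S)\in[1,\infty]$ be the least $\rho$ such that
$$\max_Uf\le\rho\max_Sf$$
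for every affine function $f$ that is nonnegative on $U$. Let $\rho_m(U)$ be the minimum of $\rho(S)$ over ensembles with at most $m$ points.

The number $\rho_1(U)$ is one plus Minkowski's measure of asymmetry. Regret is not affine in $\theta$, but it lies within $\mathrm{OPT}$ of a nonnegative affine function. This gives the following transfer principle.

**Proposition 2.2 (From an ensemble to the whole set).** If $\rho(S)<\infty$ and $\max_Sg_\pi\le\kappa\,\mathrm{OPT}$, then $\pi$ has ratio $(1+\kappa)\rho(S)$.

## 3 The Factor-Two Threshold

### 3.1 Wasserstein Balls

The upper bounds are standard.

**Proposition 3.1 (Easy guarantees).** If $U=-U$, every policy that maximizes the proxy reward has ratio two. If $U$ is an $\ell_1$ ball, explicit instances can be solved exactly in polynomial time.

In every other $\ell_p$ geometry, the first guarantee cannot be improved.

**Theorem 3.2 (Ordinary RLHF has the optimal ratio).** Fix $1<p\le\infty$ and $\eta>0$, and let $U$ be an $\ell_p$ ball. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm does either of the following on every explicit instance with probability at least $2/3$:

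1. output a policy of ratio $2-\eta$;
2. estimate $\mathrm{OPT}$ within a fixed constant factor.

This holds even when the number of responses per prompt is bounded by a constant depending only on $p$ and the desired accuracy.

Comparisons destroy the symmetry of $U$, and the constant-factor guarantee goes with it.

**Theorem 3.3 (No constant ratio with comparisons).** Fix $1<p<\infty$ and $C\ge1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves ratio $C$ on explicit instances with
$$U=\{\theta\ge0:\|\theta\|_p\le1\}.$$
The same holds for polytopes $U$ given by inequalities.

### 3.2 A Hedge That Cannot Be Found

When $\hat r=0$ and $U$ is the unit $\ell_p$ ball,
$$\Psi(\pi)=\max_\beta\|z_\beta-z_\pi\|_{p^*},\qquad z_\pi=\mathbb E_\pi[\phi(x,y)],$$
where $p^*$ is the dual exponent.

Hiding a long vector $z_\beta$ makes the regret hard to evaluate, but it does not make a good policy hard to find. If many long vectors point in unrelated directions, the origin remains nearly optimal. We need all long vectors to cluster around one hidden direction, so that moving halfway along it halves the regret.

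In the next lemma, features are indexed by pairs $(v,\sigma)$. We use the normalized pairing and norms
$$\langle\theta,z\rangle=\mathbb E_v\sum_\sigma\theta(v,\sigma)z(v,\sigma),\qquad\|z\|_b^b=\mathbb E_v\sum_\sigma|z(v,\sigma)|^b,$$
with $v$ uniform. When $\hat r=0$, this normalization multiplies all regrets by a common constant.

**Lemma 3.4 (Hidden hedge).** Fix $1<p<\infty$ and $\varepsilon>0$. A Boolean formula with at most one satisfying assignment can be mapped in polynomial time to an explicit instance with the following properties. The proxy is zero, the number of responses per prompt is bounded, all features are nonnegative, and some policy has $z_\pi=0$. Moreover:

1. If the formula is unsatisfiable, then $\|z_\pi\|_{p^*}\le\varepsilon$ for every $\pi$.
2. If it is satisfiable, some policy has a zero-one vector $z^\star$ with exactly one nonzero entry for each $v$. Every $z_\pi$ has entries in $[0,1]$, and its restriction to the complement of the support of $z^\star$ has $p^*$-norm at most $\varepsilon$.

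The construction starts from a probabilistically checkable proof with at most one correct proof string. A prompt asks for satisfying answers to many local tests. A feature records what the response says about a few variables. Weighting features that read $t$ variables by $1/t$ makes a telescoping argument suppress every direction except the correct one.

### 3.3 Interpreting the Threshold

The hardness does not come from integrality or from a restrictive policy class. Policies are arbitrary and randomized, and ordinary RLHF on these instances simply picks the best of boundedly many responses.

It also applies within a single prompt. Concatenating the responses to all prompts gives one long response with additive features and the same set of vectors $z_\pi$.

The lemma also settles the corresponding geometric question. Every point of a set is the center of an enclosing ball with at most twice the minimum radius.

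**Corollary 3.5 (Centers of polytopes).** Fix $\eta>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm, given a polytope by linear constraints, finds a point whose largest Euclidean distance to the points of the polytope is at most $2-\eta$ times the minimum.

## 4 Algorithm for RLHF

Proposition 2.2 suggests two stages. We first choose an ensemble with small $\rho(S)$, and then control regret on that ensemble.

### 4.1 Selection of the Ensemble

**Theorem 4.1 (Small ensembles).**

1. For $U$ as in (2.1), with $N\ge1$, there is an ensemble with $|S|\le N+2\sqrt N+1$ and $\rho(S)\le3\sqrt N+2$. It can be found by $O(N)$ linear maximizations over $U$.
2. Every compact convex $U$ of dimension $d$ satisfies $\rho_{2d+1}(U)\le\sqrt{2d+1}$.

The ensemble depends only on $U$, so it can be reused for every prompt distribution. The second part is an existence statement, and we do not claim that its ensemble can be found efficiently.

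### 4.2 Soft-Max Training on the Ensemble

The second stage repeatedly trains on an average of the ensemble's rewards. Members with larger accumulated regret receive more weight.

**Algorithm 1: Ensemble DRRO**

*Input:* an ensemble $s_1,\dots,s_m$ with $m\ge2$.

1. Run RLHF on each $r_{s_i}$ to obtain $\max_\beta J_\beta(s_i)$. Set $L_1=\dots=L_m=0$.
2. While $\max_iL_i<8\ln m$:
   - Set $w_i=e^{L_i}/\sum_je^{L_j}$ and run RLHF on $\sum_iw_ir_{s_i}$, obtaining $\pi$.
   - If $\max_ig_\pi(s_i)=0$, return $\pi$.
   - Otherwise store $\pi$ with weight $\lambda=1/\max_ig_\pi(s_i)$, and add $\lambda g_\pi(s_i)$ to each $L_i$.
3. Return the weighted mixture of the stored policies.

**Proposition 4.2 (Regret on the ensemble).** Algorithm 1 uses at most $11m\ln m$ runs. Its output satisfies $\max_Sg_\pi\le2\,\mathrm{OPT}$ and therefore has ratio $3\rho(S)$.

**Theorem 4.3 (Square-root approximation).** For $U$ as in (2.1), with $N\ge2$, a policy of ratio $9\sqrt N+6$ can be found with $O(N)$ linear maximizations over $U$ and $O(N\log N)$ runs. For explicit instances with $U$ a polytope given by $N$ inequalities, ratio $6\sqrt N+4$ is achievable in deterministic polynomial time.

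### 4.3 Discussion

The proofs use only that the functions $J_\pi$ form a compact convex set. The guarantees therefore extend to reward-uncertain Markov decision processes and to minimax-regret linear programs.

Some ambiguity sets admit much better bounds. Suppose that $U$ is the convex hull of norm balls around $m$ reward models. A nonnegative affine function on a ball is at most twice its value at the center. The $m$ centers thus have $\rho(S)\le2$, and Algorithm 1 has ratio six.

## 5 Optimality Among Reward-Shaping Methods

A *$q$-run method* knows $U$, may compute without limit, makes at most $q$ adaptively chosen runs, and outputs a mixture of the returned policies. This models a robust layer that works by reshaping the reward passed to a black-box trainer.

Here a *task* is any compact convex set of affine functions $J_\pi$, together with the trainer's rule for breaking ties. When $U$ is a polytope, our hard tasks have one prompt and finitely many responses.

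**Theorem 5.1 (Runs versus regret, for every ambiguity set).** Let $U$ be compact and convex of dimension $d\ge1$.

1. For $m\ge2$, a deterministic method with at most $11m\ln m$ runs has ratio $3\rho_m(U)$ on every task.
2. If $1<\rho<\rho_q(U)$, then for every deterministic $q$-run method there is a task on which $\Psi(\pi)\ge\rho\,\mathrm{OPT}>0$.
3. There is an absolute constant $C_0$ with the following property. Let $0<\eta<1$, $m\ge C_0(dq/\eta)\ln(2q/\eta)$ and $1<\rho<\rho_m(U)$. For every randomized $q$-run method, there is a task on which $\Psi(\pi)\ge\rho\,\mathrm{OPT}>0$ with probability at least $1-\eta$.

Thus a fixed ensemble followed by Algorithm 1 matches every deterministic adaptive scheme, up to a factor of three in regret and a logarithmic factor in runs. Against randomized schemes, the overhead in runs gains a factor of $d$ and a further logarithm.

**Corollary 5.2 (The square root is tight).** For infinitely many $N$, and each integer $c\ge1$ with $N$ large enough in terms of $c$, there is a set (2.1) of dimension $N$ on which every randomized method with $N^c$ runs has worst-case ratio $\Omega(\sqrt N/c)$, with probability at least $0.99$.

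This lower bound needs no complexity assumption. It shows that both square roots in Theorem 4.1 have the optimal order for polynomially many runs.

## 6 Comparing DRO, Promptwise DRRO and Ensemble DRRO

Call a rule *promptwise* if its response distribution at $x$ depends only on $U$ and on the proxy rewards and features at $x$. Solving DRRO separately at each prompt is such a rule. So is training on a corrected reward chosen from $U$ alone.

**Proposition 6.1 (Cost of the tractable alternatives).**

1. DRO has unbounded ratio, even when $U=[-1,1]$.
2. For the unit $\ell_p$ ball in $\mathbb R^d$, with $1\le p\le2$, promptwise DRRO can have $d/4$ times the worst-case regret of ordinary RLHF.
3. For sets (2.1), some promptwise rule has ratio $N+2$. No promptwise rule guarantees a ratio below $(N-1)/2$.

The second part has a simple cause. Promptwise DRRO pays for a hedge at every prompt, even when a shared error can affect only a few prompts at once. The third part shows that the improvement from $N$ to $\sqrt N$ requires coordination across prompts.

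## 7 Conclusion

When reward errors are shared, the symmetry of the ambiguity set determines what regret optimization can guarantee. For $\ell_p$ Wasserstein balls with $p>1$, ordinary RLHF is within a factor of two of optimal, and closing any fixed part of that gap is intractable. With $N$ trusted comparisons, ensemble DRRO achieves order $\sqrt N$, which is optimal for polynomially many runs.

These are worst-case statements, and they leave room for gains on particular reward models. Two questions remain open. Our hard instances use a large constant number of responses, so the threshold for two responses per prompt is unknown. For explicit instances with comparisons, we exclude every constant ratio, while the matching $\sqrt N$ bound is proved only for black-box methods.

## Appendix A Literature Review

**DRRO and reward uncertainty.** The starting point is Wang et al. (2026), whose ambiguity set is a product over prompts. Bitar (2024) relates Wasserstein regret for linear objectives to a pull toward the center of the feasible set. Fiechtner and Blanchet (2025) prove hardness of regret evaluation and develop a convex relaxation. Regan and Boutilier (2009) study minimax regret for Markov decision processes with polyhedral reward sets. Xu and Mannor (2009) prove NP-hardness in that setting, which Theorem 3.3 strengthens to every constant ratio under randomized reductions.

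**Approximation of minimax regret.** The factor-two upper bound is due to Kasperski and Zieliński (2006) for intervals and to Conde (2012) for symmetric sets. Exact hardness was shown for interval linear programs by Averbakh and Lebedev (2005) and for ellipsoidal combinatorial problems by Chassein and Goerigk (2017). Averaging $m$ scenarios gives ratio $m$ (Aissi et al., 2009). We know of no earlier guarantee for general polytopes that is sublinear in the number of inequalities.

Recent work on interval costs includes Grüne et al. (2026) and the inapproximability results in arXiv:2612.24935. Intervals correspond to $p=\infty$, and we claim no priority for that endpoint. With interval costs and zero-one decisions, allowing randomization makes the problem tractable whenever the nominal problem is (Mastin et al., 2015). Our hardness holds with randomization allowed and covers every $1<p<\infty$. Brieden (2002) proves hardness of approximating polytope radii, which is the precedent for Theorem 3.2(2). Hardness of finding a center requires the additional clustering in Lemma 3.4.

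**Borrowed techniques.** The conditioning step in Lemma 3.4 follows the idea of Feige and Kilian (2000). Friggstad et al. (2019) use constraint systems with a unique stable solution as a source of hardness. The greedy step in Theorem 4.1(1) comes from two-stage robust optimization (Bertsimas and Goyal, 2012; Ben-Tal et al., 2020). Theorem 4.1(2) uses the exchange argument for volumetric spanners (Bhaskara et al., 2023). Algorithm 1 uses the step sizes of Garg and Könemann (2007). Hiding a vertex from an oracle is classical (Bárány and Füredi, 1987), and Corollary 5.2 uses the set system of Nisan and Wigderson (1994).

## Appendix B Proofs for the Basic Guarantees

**Proof of Proposition 2.2.** Let $\pi^\circ$ attain $\mathrm{OPT}$, and put
$$f=\mathrm{OPT}+J_{\pi^\circ}-J_\pi=g_\pi+(\mathrm{OPT}-g_{\pi^\circ}).$$
The first expression shows that $f$ is affine. Since $0\le g_{\pi^\circ}\le\mathrm{OPT}$ on $U$, the second gives
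$$0\le g_\pi\le f\le g_\pi+\mathrm{OPT}\quad\text{on }U.$$
Hence $\Psi(\pi)\le\max_Uf\le\rho(S)\max_Sf\le\rho(S)(1+\kappa)\mathrm{OPT}$. ∎

**Proof of Proposition 3.1.** If $U=-U$ and $f\ge0$ is affine, then $f(\theta)\le f(\theta)+f(-\theta)=2f(0)$. Apply Proposition 2.2 with $S=\{0\}$ and $\kappa=0$.

The function $g_\pi(\theta)$ is convex in $\theta$ and affine in $\pi$. For an $\ell_1$ ball it therefore suffices to minimize its maximum over the $2d$ vertices, which is a linear program. ∎

## Appendix C Proofs for the Factor-Two Threshold

We use three published results.

**Unique solutions** (Valiant and Vazirani, 1986). If a randomized polynomial-time algorithm distinguishes, with bounded error, unsatisfiable formulas from formulas with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

**Smooth strong canonical PCPs** (Paradise, 2021). There are constants $k\ge1$ and $0<\gamma_0\le1$, and a polynomial-time map from formulas to lists $\mathcal C$ of tests on $n$ Boolean variables, with these properties:

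- Each test reads $k$ variables, with repetitions allowed. Every variable is read with the same probability by a uniformly random test.
- Assignments passing all tests are in bijection with satisfying assignments of the formula.
- The fraction $\operatorname{rej}(\alpha)$ of tests failed by an assignment $\alpha$ is at least $\gamma_0$ times its relative Hamming distance from the set of passing assignments. Distance from the empty set is one.

**Euclidean sections of $\ell_1$** (Figiel et al., 1977; Gordon, 1985). For fixed $\varepsilon>0$, a suitably scaled Gaussian matrix $G$ with $O_\varepsilon(d)$ rows satisfies, with probability at least $0.99$,
$$(1-\varepsilon)\|z\|_2\le\|Gz\|_1\le(1+\varepsilon)\|z\|_2\qquad\text{for all }z\in\mathbb R^d.$$

### C.1 Proof of Lemma 3.4

**Step 1: Wrong values.** Apply the PCP theorem to the formula. Let $\nu$ be the law of the variable at a uniform position of a uniform test. Every variable is read with probability at most $k/n$, so $\nu(i)\le k/n$.

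If the formula is satisfiable, let $\alpha^\star$ be the unique passing assignment, and call a variable–value pair $(i,b)$ *wrong* when $b\ne\alpha^\star(i)$. If it is unsatisfiable, call every pair wrong. With $\gamma=\gamma_0/k$, both cases give
$$\operatorname{rej}(\alpha)\ge\gamma\,\nu\{i:(i,\alpha(i))\text{ is wrong}\}\qquad\text{for every }\alpha.\tag{C.1}$$

**Step 2: The instance.** Fix a positive integer $\tau$, to be chosen at the end, and put
$$T=\tau+\tau^22^\tau,\qquad H=\sum_{t=1}^\tau\frac1t.$$
A prompt is a tuple $x=(c_1,\dots,c_T)$ of independent uniform tests. A response is either a refusal $\bot$ or a tuple $(y_1,\dots,y_T)$, where $y_u$ is an assignment to the variables of $c_u$ that passes $c_u$. There are at most $2^{kT}+1$ responses.

A *probe of length $t$* is drawn as follows, independently of the response given $x$. Choose distinct slots $u_1,\dots,u_t\in\{1,\dots,T\}$ uniformly. For each $j$, let $i_j$ be the variable at a uniform position of $c_{u_j}$. The probe is
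$$v=((u_1,i_1),\dots,(u_t,i_t)).$$
The *reading* of a response $y\ne\bot$ is $(y_{u_1}(i_1),\dots,y_{u_t}(i_t))\in\{0,1\}^t$.

For each probe of positive probability and each $\sigma\in\{0,1\}^t$, define
$$\phi(x,y)(v,\sigma)=\frac{\Pr(v\mid x)}{\Pr(v)}\,\mathbf 1\{y\ne\bot\text{ and the reading is }\sigma\}.$$
By Bayes' rule,
$$z_\pi(v,\sigma)=\Pr(y\ne\bot\text{ and the reading is }\sigma\mid v).\tag{C.2}$$
In particular, $z_\pi\ge0$ and $\sum_\sigma z_\pi(v,\sigma)\le1$.

Give length $t\in\{1,\dots,\tau\}$ probability $1/(tH)$. The resulting probe probabilities have a common denominator of polynomial size. Duplicating probes in proportion to these probabilities makes $v$ uniform. Since $k$, $\tau$ and $T$ are constants, the construction takes polynomial time.

Always refusing gives $z_\pi=0$. Call a coordinate $(v,\sigma)$ *bad* if some pair $(i_j,\sigma_j)$ is wrong. In the unsatisfiable case, all coordinates are bad. In the satisfiable case, answering according to $\alpha^\star$ gives the indicator $z^\star$ of the coordinates that are not bad, and there is exactly one of these for each $v$.

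Fix any policy, write $z=z_\pi$, and let $z^{\rm bad}$ be its restriction to the bad coordinates. It remains to bound the norm of $z^{\rm bad}$.

**Step 3: Extending a probe by one variable.** Formula (C.2) also makes sense for $t=0$. Fix $0\le t<\tau$, a probe $v$ of length $t$, and a string $\sigma$. All probabilities in this step are conditional on $v$. Let $A$ be the event in (C.2), and let $\zeta=\Pr(A)=z(v,\sigma)$.

For an unused slot $u$, define
$$\chi_u(c)=\Pr(A\mid c_u=c),\qquad\xi_u^2=\operatorname{Var}_c\chi_u(c).$$
The tests in unused slots are independent and uniform. The variables $\chi_u(c_u)-\zeta$ are therefore projections of $\mathbf 1_A-\zeta$ onto mutually orthogonal subspaces. Bessel's inequality gives
$$\sum_{u\text{ unused}}\xi_u^2\le\operatorname{Var}(\mathbf 1_A)\le\zeta.\tag{C.3}$$

Fix an unused $u$ and write $\xi=\xi_u$. When the probe is extended in slot $u$, the new variable $i$ has law $\nu$. Let $z_b(i)$ be the coordinate of $z$ obtained by appending $(u,i)$ to $v$ and $b$ to $\sigma$. Put
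$$\bar z=z_0+z_1,\qquad\mu=\min(z_0,z_1),\qquad D=\mathbb E_i[2z_0z_1].$$
The function $\bar z(i)$ is the conditional expectation of $\chi_u(c_u)$ given $i$. It has mean $\zeta$ and variance at most $\xi^2$. Consequently,
$$\mathbb E_i[z_0^2+z_1^2]=\mathbb E_i[\bar z^2]-D\le\zeta^2+\xi^2-D.\tag{C.4}$$

We next show that
$$\mathbb E_i\sum_{b:\,(i,b)\text{ wrong}}z_b(i)^2\le\frac{2k}{\gamma}(D+2\xi).\tag{C.5}$$

Let $\alpha(i)$ be a bit maximizing $z_b(i)$. On $A$, the local answer $y_u$ passes $c_u$. If $\alpha$ fails $c_u$, the two disagree in at least one of its $k$ positions. The probability that $A$ occurs and they disagree at a uniform position is $\mathbb E_i\mu$. Hence
$$k\,\mathbb E_i\mu\ge\mathbb E_c[\chi_u(c)\mathbf 1\{\alpha\text{ fails }c\}]\ge\zeta\operatorname{rej}(\alpha)-\xi.$$
Since $\mu\le1$ and $\bar z\mu\le2z_0z_1$, we also have
$$\zeta\,\mathbb E_i\mu\le\mathbb E_i[\bar z\mu]+\xi\le D+\xi.$$
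Let $W=\{i:(i,\alpha(i))\text{ is wrong}\}$. The last two displays and (C.1) give
$$\zeta^2\nu(W)\le\frac{kD+(k+1)\xi}{\gamma}.$$
Using $\mu^2\le z_0z_1$ and $|\bar z^2-\zeta^2|\le2|\bar z-\zeta|$, the left side of (C.5) is at most
$$\mathbb E_i[\mu^2]+\mathbb E_i[\bar z^2\mathbf 1_W]\le\frac D2+2\xi+\frac{kD+(k+1)\xi}{\gamma}.$$
This proves (C.5), because $\gamma\le1\le k$.

**Step 4: Summing over lengths.** Sum the quantities of Step 3 over $\sigma$, and average over a length-$t$ probe and a uniform unused slot. Let $D_t$ be the result for $D$, and let $w_t$ be the result for the left side of (C.5). Put
$$M_t=\mathbb E_{v\text{ of length }t}\sum_\sigma z(v,\sigma)^2.$$
By (C.3), the bound $\sum_\sigma z(v,\sigma)\le1$, and Cauchy–Schwarz,
$$\mathbb E\sum_\sigma\xi^2\le\frac1{T-\tau}\le\frac1\tau,\qquad\mathbb E\sum_\sigma\xi\le\sqrt{\frac{2^\tau}{T-\tau}}=\frac1\tau.$$
Thus (C.4) and (C.5) become
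$$D_t\le M_t-M_{t+1}+\frac1\tau,\qquad w_t\le\frac{2k}\gamma\Big(D_t+\frac2\tau\Big).$$
Since $M_0\le1$ and $M_\tau\ge0$, summing gives
$$\sum_{t=0}^{\tau-1}D_t\le2,\qquad\sum_{t=0}^{\tau-1}w_t\le\frac{8k}\gamma.$$

By definition, $w_{t-1}$ is the part of $M_t$ contributed by coordinates whose last pair is wrong. Both the probe law and $z$ are invariant under permuting the $t$ entries of $(v,\sigma)$. Coordinates with at least one wrong pair therefore contribute at most $t\,w_{t-1}$. The weights on lengths cancel this factor $t$:
$$\|z^{\rm bad}\|_2^2\le\sum_{t=1}^\tau\frac{t\,w_{t-1}}{tH}\le\frac{8k}{\gamma H}.$$

**Step 5: Other exponents.** The entries of $z^{\rm bad}$ lie in $[0,1]$, and $\|z^{\rm bad}\|_1\le1$. Hence
$$\|z^{\rm bad}\|_{p^*}^{p^*}\le\Big(\frac{8k}{\gamma H}\Big)^{\min\{1,\,p^*-1\}}.$$
This holds entrywise when $p^*\ge2$, and by Hölder's inequality when $1<p^*<2$. Since $H\to\infty$ as $\tau\to\infty$, a large enough constant $\tau$ makes the norm at most $\varepsilon$. ∎

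### C.2 Consequences

Throughout, we may assume $\eta<1$.

**Proof of Theorem 3.2.** First let $p<\infty$. Use Lemma 3.4 with $U$ the unit ball of the normalized $\ell_p$ norm.

Suppose the formula is satisfiable. The vector $z^\star/2$ is attained by mixing two policies. On the support of $z^\star$, every entry of $z_\beta-z^\star/2$ has absolute value at most $1/2$. Therefore
$$\mathrm{OPT}\le\tfrac12+\varepsilon.$$
Taking $\theta=z^\star\in U$ and the comparator with vector $z^\star$ gives, for every policy,
$$\Psi(\pi)\ge\langle z^\star,z^\star-z_\pi\rangle\ge1-\|z_\pi\|_{p^*}.\tag{C.6}$$
With $\varepsilon=\eta/8$, a policy of ratio $2-\eta$ thus satisfies
$$\|z_\pi\|_{p^*}\ge1-(2-\eta)(\tfrac12+\varepsilon)\ge\eta/4.$$

If the formula is unsatisfiable, every policy has $\|z_\pi\|_{p^*}\le\eta/8$. Computing this norm for the returned policy distinguishes the cases, so $\mathrm{NP}=\mathrm{RP}$.

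For the second claim, $\mathrm{OPT}\le\varepsilon$ in the unsatisfiable case. In the satisfiable case both $0$ and $z^\star$ are attainable, so $\mathrm{OPT}\ge1/2$ by the triangle inequality. The constant $\varepsilon$ is arbitrary.

For $p=\infty$, start with the Euclidean instance and replace $\phi$ by $G\phi$, with the entries of $G$ rounded to polynomial precision. The dual norm is now $\ell_1$. With probability at least $0.99$, the worst-case regret of every policy is preserved up to a common scale and a factor arbitrarily close to one. Both claims follow from the case $p=2$. ∎

**Proof of Theorem 3.3.** Use the same instance, with $U$ the nonnegative part of the unit ball.

In the satisfiable case, $z_\beta-z^\star\le z_\beta^{\rm bad}$ coordinatewise. Hölder's inequality gives $\langle\theta,z_\beta-z^\star\rangle\le\varepsilon$ for all $\theta\in U$, so $\mathrm{OPT}\le\varepsilon$. Inequality (C.6) still holds because $z^\star\in U$. A policy of ratio $C$ therefore has $\|z_\pi\|_{p^*}\ge1-C\varepsilon$.

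In the unsatisfiable case this norm is at most $\varepsilon$. Taking $\varepsilon=1/(4C)$ separates the cases.

For polytopes, take $p=2$ and
$$U=\Big\{\theta\ge0:\ \sum_\sigma\theta(v,\sigma)\le1\text{ for every }v\Big\}.$$
This set contains $z^\star$ and lies in the nonnegative part of the unit ball. These were the only properties used. ∎

**Proof of Corollary 3.5.** Take $p=2$ and $\varepsilon=\eta/40$. The polytope of pairs $(z_\pi,\varepsilon'\pi)$ has an explicit description by linear constraints. Choose $\varepsilon'>0$ so that the second block always has norm at most $\varepsilon$.

In the satisfiable case, the minimum enclosing radius is at most $1/2+2\varepsilon$, and the polytope contains a point of norm at least one. A $(2-\eta)$-approximate center then has norm at least $\eta/2-4\varepsilon=16\varepsilon$.

In the unsatisfiable case, the polytope lies in the ball of radius $2\varepsilon$ about zero. An approximate center then has norm at most $6\varepsilon$. ∎

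## Appendix D Proofs for the Algorithm

**Proof of Theorem 4.1(1).** We begin with a domination inequality. Fix $\theta\in U$. Suppose nonnegative weights $w_s$ on finitely many points of $U$ satisfy
$$\sum_sw_sa_j(s)\ge a_j(\theta)\qquad\text{for every }j.\tag{D.1}$$
Then every affine $f\ge0$ on $U$ satisfies
$$f(\theta)\le\sum_sw_sf(s)+2f(0).\tag{D.2}$$

To see this, let $W=\sum_sw_s$ and $\theta'=(\sum_sw_ss-\theta)/(W+1)$. The ball $B$ is convex and symmetric, so $\theta'\in B$. Every affine function $a$ satisfies
$$(W+1)a(\theta')=\sum_sw_sa(s)+2a(0)-a(\theta).$$
Taking $a=a_j$ shows that $\theta'\in U$. Taking $a=f$ then proves (D.2).

Constraints that vanish identically on $U$ satisfy (D.1) automatically, so we ignore them. Scale each remaining $a_j$ so that its maximum on $U$ is one, attained at $\theta^j$.

Build a list $\omega^1,\omega^2,\dots$ as follows. Given the points chosen so far, let
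$$I=\Big\{j:\sum_ua_j(\omega^u)<1\Big\}.$$
If $\max_U\sum_{j\in I}a_j>\sqrt N$, append a maximizer. Otherwise stop.

Each step adds more than $\sqrt N$ in total to the sums of indices currently in $I$. Each index receives less than two over all steps in which it belongs to $I$. The list therefore has at most $2\sqrt N$ points.

Let $S$ consist of the origin, the points $\theta^j$ and the points $\omega^u$. Given $\theta\in U$, put weight one on each $\omega^u$, and weight $a_j(\theta)$ on $\theta^j$ for each $j$ in the final set $I$.

For $j\notin I$, the first group contributes at least $1\ge a_j(\theta)$ to the left side of (D.1). For $j\in I$, the point $\theta^j$ contributes $a_j(\theta)$. All other contributions are nonnegative, so (D.1) holds. By the stopping rule, the total weight is at most $3\sqrt N$. Now (D.2) gives $\rho(S)\le3\sqrt N+2$. ∎

**Proof of Theorem 4.1(2).** Work in the affine hull of $U$, and identify $\theta$ with $(1,\theta)\in\mathbb R^{d+1}$. Affine functions become linear. Let $m=2d+1$, and choose $s_1,\dots,s_m\in U$ to maximize $\det M$, where $M=\sum_is_is_i^\top$. This determinant is positive.

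Fix $\theta\in U$ and put $\ell=\theta^\top M^{-1}\theta$. Replacing $s_i$ by $\theta$ multiplies the determinant by
$$(1+\ell)(1-s_i^\top M^{-1}s_i)+(\theta^\top M^{-1}s_i)^2,$$
which is at most one. Summing over $i$ gives $(1+\ell)d+\ell\le2d+1$, so $\ell\le1$. By Cauchy–Schwarz,
$$f(\theta)^2\le\ell\sum_if(s_i)^2\le(2d+1)\max_if(s_i)^2.\qquad∎$$

**Proof of Proposition 4.2.** An early return has zero regret on $S$. Otherwise each iteration raises some $L_i$ by exactly one. Before the last iteration, every $L_i$ is below $8\ln m$. The number of runs is thus at most $m+8m\ln m+1\le11m\ln m$.

Let $\pi^\circ$ attain $\mathrm{OPT}$. The policy returned in an iteration maximizes $\sum_iw_iJ_\pi(s_i)$, so
$$\sum_iw_ig_\pi(s_i)\le\sum_iw_ig_{\pi^\circ}(s_i)\le\mathrm{OPT}.$$
The increments $\lambda g_\pi(s_i)$ lie in $[0,1]$, where $e^u\le1+(e-1)u$. The iteration therefore multiplies $\sum_ie^{L_i}$ by at most $\exp((e-1)\lambda\,\mathrm{OPT})$.

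Let $\Lambda$ be the total stored weight and $L$ the final value of $\max_iL_i$. Then
$$\tfrac78L\le L-\ln m\le(e-1)\Lambda\,\mathrm{OPT}.$$
The output has regret $L_i/\Lambda$ at $s_i$. This is at most $\frac87(e-1)\mathrm{OPT}\le2\,\mathrm{OPT}$. Proposition 2.2 with $\kappa=2$ gives the ratio. ∎

**Proof of Theorem 4.3.** The first claim combines Theorem 4.1(1) with Proposition 4.2.

For an explicit instance with polyhedral $U$, the ensemble is found by linear programs. A further linear program minimizes $\max_Sg_\pi$ exactly, and its value is at most $\mathrm{OPT}$. Apply Proposition 2.2 with $\kappa=1$. ∎

## Appendix E Proofs of Optimality

**Proof of Theorem 5.1.** The first part is Proposition 4.2.

For the lower bounds, work in the affine hull of $U$. Let $\mathcal N$ be the cone of affine functions that are nonnegative on $U$. Define the base task
$$Q=\{f\text{ affine}:0\le f\le1\text{ on }U\},$$
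and fix a rule for breaking ties. Every run maximizes a linear functional $L$ over the task.

*Each run tests one point of $U$.* The dual cone $\mathcal N^*$ consists of the maps $f\mapsto\kappa f(s)$ with $\kappa\ge0$ and $s\in U$. The constant function $1/2$ is strictly feasible for $Q$. Conic duality gives
$$\max_QL=\min\{A(1):A\in\mathcal N^*,\ A-L\in\mathcal N^*\},$$
and the minimum is attained. Hence there is a point $s_L\in U$ with
$$L(f)\le f(s_L)\max_QL\qquad\text{for all }f\in\mathcal N.\tag{E.1}$$

*Adding a hidden policy.* Let $f\in\mathcal N$ have $\max_Uf=\rho>1$, and consider the task $Q_f=\operatorname{conv}(Q\cup\{f\})$. If $f(s_L)\le1$, then (E.1) shows that the answer to $L$ on $Q$ is also optimal on $Q_f$. Let the trainer return that answer in all such cases.

On $Q_f$, the best value at $\theta$ is $\max\{1,f(\theta)\}$. Every policy in $Q$ therefore has worst-case regret at least $\rho-1$. On the other hand, consider the policy $\lambda f+(1-\lambda)\cdot1$ with $\lambda=1-1/\rho$. Its regret is at most
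$$\max\{\lambda,\ (1-\lambda)(\rho-1)\}=\frac{\rho-1}{\rho}.$$
Thus every policy in $Q$ has $\Psi\ge\rho\,\mathrm{OPT}$ on $Q_f$. If $f<1$ somewhere on $U$, then $\max\{1,f\}$ is not affine, so $\mathrm{OPT}>0$.

*Deterministic methods.* Run the method on $Q$, and let $S$ collect the points $s_L$ of its runs. Since $\rho(S)\ge\rho_q(U)>\rho$, there is $f\in\mathcal N$ with $\max_Uf=\rho$ and $\max_Sf<1$. The method receives the same answers on $Q_f$, so its output lies in $Q$. This proves the second part.

*Randomized methods.* We may assume that the method makes exactly $q$ runs. Run it on $Q$, and let $\nu$ be the law of $s_L$ for a uniformly chosen run.

We use the $\varepsilon$-net theorem for halfspaces (Haussler and Welzl, 1987). For every probability measure on $\mathbb R^d$, some subset of its support with at most $C_0(d/\varepsilon)\ln(2/\varepsilon)$ points meets every open halfspace of measure at least $\varepsilon$.

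Let $S$ be such a set for $\nu$, with $\varepsilon=\eta/q$. Since $|S|\le m$, there is $f\in\mathcal N$ with $\max_Uf=\rho$ and $\max_Sf<1$. The halfspace $\{f>1\}$ misses $S$, so its measure is below $\eta/q$.

By a union bound, with probability at least $1-\eta$ every run satisfies $f(s_L)\le1$. On that event the executions on $Q$ and $Q_f$ coincide, and the output lies in $Q$. ∎

**Proof of Corollary 5.2.** Let $P$ be a large prime, $N=P^2$ and $b=2c+6\le P$. Index coordinates by $\mathbb F_P^2$. For each of the $P^b$ polynomials $u$ of degree below $b$, let $A_u$ be its graph. Each graph has $P$ points, and distinct graphs share at most $b-1$ points.

Let $B$ be the convex hull of all vectors in $[-1,1]^N$ that are supported on a single graph. It is a norm ball. Put $U=B\cap\mathbb R_+^N$, which has the form (2.1). The function
$$f_u(\theta)=\sum_{j\in A_u}\theta_j$$
is nonnegative on $U$ and has maximum $P$.

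Each $s\in U$ is bounded coordinatewise by $\sum_u\lambda_u\mathbf 1_{A_u}$ for some probability vector $\lambda$. Hence $f_u(s)\le P\lambda_u+b-1$. This exceeds $b$ for fewer than $P$ polynomials $u$.

If $|S|\le P^{b-1}$, some $f_u$ is therefore at most $b$ on all of $S$. Thus
$$\rho_m(U)\ge P/b\qquad\text{for }m\le P^{b-1}=N^{c+5/2}.$$
For large $N$, this range includes the value of $m$ required by Theorem 5.1(3) with $d=N$, $q=N^c$ and $\eta=0.01$. ∎

## Appendix F Proof of the Comparison Results

**Proof of Proposition 6.1(1).** Take one prompt whose two responses have rewards $0$ and $1-\varepsilon+\theta$, with $0<\varepsilon<1$. Any weight on the second response makes the worst-case value negative, so DRO chooses the first. Its worst-case regret is $2-\varepsilon$. The second response has worst-case regret $\varepsilon$. Let $\varepsilon\to0$. ∎

**Proof of Proposition 6.1(2).** Take $d$ equally likely prompts. At prompt $j$, the two responses have rewards $0$ and $\theta_j-1/2$.

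Putting probability $\lambda$ on the second response gives promptwise worst-case regret $\max\{(1-\lambda)/2,\,3\lambda/2\}$. Promptwise DRRO therefore chooses $\lambda=1/4$ everywhere. Its overall regret at $\theta=0$ is $1/8$.

Ordinary RLHF always chooses the first response. Since $(t-1/2)_+\le t^2/2$, its regret is
$$\frac1d\sum_j(\theta_j-\tfrac12)_+\le\frac{\|\theta\|_2^2}{2d}\le\frac1{2d}.\qquad∎$$

**Proof of Proposition 6.1(3).** In the proof of Theorem 4.1(1), put weight one on every $\theta^j$. Then (D.1) holds for all $\theta\in U$. Let $\bar s$ be the weighted average of these points and the origin, with weight two on the origin. By (D.2), $\rho(\{\bar s\})\le N+2$. Acting greedily for $r_{\bar s}$ is a promptwise rule, and it has ratio $N+2$ by Proposition 2.2.

For the lower bound, let $N\ge2$, and let $U$ be a simplex containing zero, with barycentric coordinates $a_1,\dots,a_N$. For each pair $\{i,j\}$, create a prompt whose responses $i$ and $j$ have rewards $-a_i(\theta)$ and $-a_j(\theta)$.

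Suppose a promptwise rule chooses $i$ there with probability $p_{ij}$. Since $p_{ij}+p_{ji}=1$, some $i$ satisfies
$$\frac1{N-1}\sum_{j\ne i}p_{ij}\ge\frac12.$$
Let $\mathcal D$ be uniform on the prompts containing this $i$. At the vertex where $a_i=1$, the rule has regret at least $1/2$. The policy that never chooses $i$ has regret at most
$$\frac1{N-1}\sum_{j\ne i}a_j(\theta)\le\frac1{N-1}$$
for every $\theta\in U$. The ratio of the rule is therefore at least $(N-1)/2$. ∎
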